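Claude

*Autonomous unpublished manuscript*

*Research Article*

# Viscosity Approximation and the Stability of Limits for Equilibrium Problems and Infinite Families of Strict Pseudocontractions

A viscosity method selects one common solution of an equilibrium problem, a variational inequality and infinitely many fixed point problems. We study how far the selected point moves when the solution set moves by $\delta$ in Hausdorff distance, and we compare viscosity methods with all deterministic methods whose evaluation points converge.

First, let the domain be bounded, with diameter $D$ in an arbitrary continuous norm. If a method with a uniformly continuous limit guarantees a displacement at most $\omega$ at scale $\delta\le D$, then some contraction gives a viscosity method that guarantees $72\omega$ at scale $\delta^2/(16D)$.

Second, minimizing a penalty cannot replace the variational inequality in this result. For distribution functions on $2^n$ points, $n\ge5$, with the maximum norm, an explicit contraction guarantees $(4\delta)^{1/3}$. No lower semicontinuous strictly quasiconvex penalty guarantees less than $1/12$ at scale $5/n$.

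Third, consider the norm of an infinite-dimensional Hilbert space and solution sets within distance $R$ of the anchor. For $\delta<2R$ the best guarantee of any such method is exactly $\sqrt{2R\delta}$, and Halpern's method attains it.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Following [1], we call $S:C\to C$ a $\kappa$-strict pseudocontraction, $0\le\kappa<1$, when

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C. \tag{1.1}$$

A mapping $B:C\to H$ is $\xi$-inverse strongly monotone when $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$. Bifunctions $\Phi:C\times C\to\mathbb R$ are assumed to satisfy the conditions of Blum and Oettli [2]: $\Phi(x,x)=0$, $\Phi(x,y)+\Phi(y,x)\le0$, and $\Phi$ is upper hemicontinuous in $x$ and convex and lower semicontinuous in $y$. The problem is to find a point of

$$\Omega=\{x\in C:\ \Phi(x,y)\ge0,\ \langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}\cap\bigcap_{i=1}^\infty\operatorname{Fix}(S_i), \tag{1.2}$$

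where the $S_i$ are strict pseudocontractions.

For one nonexpansive mapping $T$, Halpern [3] approximated the fixed point nearest to an anchor. Moudafi [4] and Xu [5] replaced the anchor by a contraction $f$:

$$x_{n+1}=\varepsilon_nf(x_n)+(1-\varepsilon_n)Tx_n. \tag{1.3}$$

Yamada [6] worked with a strongly monotone operator, and Marino and Xu [7] combined $f$ with a strongly positive operator $A$. In 2012, Wang [8] used the resolvent $T_\lambda$ of $\Phi$ [9] and the $W$-mappings of [10] to treat (1.2) by

$$\begin{aligned}K_n&=\alpha_nx_n+(1-\alpha_n)W_nP_C(I-\mu_nB)T_{\lambda_n}x_n,\\ x_{n+1}&=\varepsilon_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\varepsilon_nA)K_n.\end{aligned} \tag{1.4}$$

Recently, Sulaver [11] proved convergence of a related scheme under weaker conditions on the weights, with rates under an error bound.

Each of these schemes aims at the solution of a variational inequality

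$$q\in\Omega,\qquad\langle Gq,z-q\rangle\ge0\quad\forall z\in\Omega, \tag{1.5}$$

with $G$ Lipschitzian and strongly monotone. In (1.4), $G=A-\gamma f$. Every such selection is already obtained from (1.3), with the contraction $f=I-\mu G$ for small $\mu>0$. If $G$ is a gradient, then $q$ minimizes a convex penalty over $\Omega$.

Convergence theorems leave two questions open. Could an entirely different algorithm select better than (1.5)? Is anything gained by allowing $G$ not to be a gradient? We address both for a basic requirement on a selection, namely that it move little when $\Omega$ moves little.

- Theorem 3.1 shows that on bounded domains, in every continuous norm, contractions match all stable convergent methods up to a squaring of the scale and absolute constants. Both are governed by one geometric invariant.
- Theorem 3.3 shows that penalties have no such property.
- Theorem 3.4 finds the exact optimum in the Hilbert norm: among all convergent methods in infinite dimension, and among stable ones in dimension at least three.

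Square-root estimates for the metric projection as a function of the set are classical [12]. They are not optimal among arbitrary selections, since in finite dimension the Steiner point is Lipschitzian; see [13]. We know of no earlier lower bounds for the limits of general iterative methods.

Our lower bounds start from Nash's axiom of independence of irrelevant alternatives [14], which Peters and Wakker [15] studied for continuous choices from convex sets. The models for Theorem 3.1 are Pisier's construction of uniformly convex norms from martingale inequalities [16] and the universality of mirror descent [17]. Here monotone operators take the place of convex functions, and exchangeable pairs take the place of martingales.

## 2. Preliminaries

Errors are measured in a norm $|\cdot|$ on $H$ with $|z|\le c\|z\|$ for some constant $c$. We write $d$ for the Hausdorff distance in this norm and put $|v|_*=\sup_{|z|\le1}\langle v,z\rangle$. The set $U=\{v\in H:|v|_*\le1\}$ is convex and weakly compact. We have $\|v\|\le c$ on $U$, and $|z|=\max_{v\in U}\langle v,z\rangle$. Convergence, closedness, boundedness and projections refer to $\|\cdot\|$.

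Fix $\xi>0$ and $\kappa_i\in[0,1)$. A *problem* consists of $\Phi$, $B$ and $(S_i)$ as above, with these constants and with $\Omega\ne\emptyset$.

A *method* is a deterministic procedure that makes an infinite sequence of evaluations. At each step it chooses one of $T_\lambda$, $B$, $S_i$ and a point of its domain, and it receives the value. It may use $C$, the norms, all earlier answers and unlimited computation. It is *convergent* if, on every problem, the evaluation points converge to a point of $\Omega$, called its *limit*.

For a convergent method $M$ put

$$\omega_M(\delta,R)=\sup|q-q'|. \tag{2.1}$$

The supremum is over the limits $q,q'$ on two problems whose solution sets satisfy $d(\Omega,\Omega')\le\delta$ and both meet $\{\|z\|\le R\}$. We call $M$ *stable* if $\omega_M(\delta,R)\to0$ as $\delta\to0$ for every $R$. When $C$ is bounded, we take $R$ large and write $\omega_M(\delta)$. Singleton solution sets show that $\omega_M(\delta)\ge\delta$ as long as $\delta$ does not exceed the diameter of $C$.

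We first check that the viscosity scheme belongs to this class. Put $S_i'=\kappa_iI+(1-\kappa_i)S_i$, $U_{n,n+1}=I$, $U_{n,i}=\frac12(I+S_i'U_{n,i+1})$ and $W_n=U_{n,1}$.

**Lemma 2.1.** *For a contraction $f:H\to H$, the scheme*

$$x_{n+1}=\tfrac1{n+1}f(x_n)+\tfrac n{n+1}W_nP_C(I-\xi B)T_1x_n \tag{2.2}$$

*is a convergent method. Its limit is the unique $q$ with $q=P_\Omega f(q)$.*

*Proof.* The $S_i'$ are nonexpansive [1]. The $W_n$ converge to a mapping $W$ with $\operatorname{Fix}W=\bigcap_i\operatorname{Fix}S_i$ [10], and the error is $O(2^{-n})$ on bounded sets. The resolvent $T_1$ is firmly nonexpansive, and its fixed points are the equilibria [9]. Thus $T=WP_C(I-\xi B)T_1$ is a product of averaged mappings with a common fixed point, and $\operatorname{Fix}T=\Omega$.

By [5], iteration (1.3) with $\varepsilon_n=1/(n+1)$ converges to $q$. Its distance $d_n$ from the bounded sequence (2.2) satisfies $d_{n+1}\le(1-(1-\alpha)\varepsilon_n)d_n+O(2^{-n})$, where $\alpha$ is the contraction constant. Hence $x_n\to q$. Finally, every evaluation point in step $n$ is the image of $x_n$ under a nonexpansive mapping that fixes $q$. □

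We write $\omega_f$ for the modulus of (2.2).

**Lemma 2.2** (see [18, Chapter II], applied to the inverse operator). *A monotone operator with range in a closed convex set $U\subset H$ has a maximal monotone extension $\mathcal A$ with range in $U$. For $\lambda>0$, the Yosida approximation $F:H\to H$ of $\mathcal A$ is monotone and $1/\lambda$-Lipschitzian, and $Fx\in\mathcal A(x-\lambda Fx)$.*

**Lemma 2.3.** *Let $d(\Omega,\Omega')\le\delta$, $q\in\Omega$ and $q'\in\Omega'$. If $\langle v,z-q\rangle\ge-\tau$ for all $z\in\Omega$, then $\langle v,q-q'\rangle\le\delta|v|_*+\tau$.*

*Proof.* We have $\langle v,q-q'\rangle\le\tau+|v|_*|z-q'|$. Take the infimum over $z\in\Omega$. □

Let $M$ be convergent and let $K\subset C$ be nonempty, closed and convex. Denote by $s(K)$ the limit of $M$ on the problem

$$\Phi=0,\qquad B=0,\qquad S_{2i-1}=P_K,\qquad S_{2i}=I.$$

**Lemma 2.4.** *If $K'$ is closed and convex and $s(K)\in K'\subset K$, then $s(K)$ is the limit of $M$ on a problem with solution set $K'$. If $M$ is stable, then $s(K')=s(K)$.*

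*Proof.* Let $r_i$ be the supremum of $\|z-s(K)\|$ over the points $z$ at which $S_{2i}$ is evaluated, with $r_i=0$ if there are none. Since the evaluation points converge to $s(K)$, each $r_i$ is finite and $r_i\to0$.

Replace $S_{2i}$ by the projection onto $\{z\in C:\|z-P_{K'}z\|\le r_i\}$. No answer changes, so the limit does not change, and the solution set becomes $K'$. The limit of a stable method depends only on the solution set, which gives the last assertion. □

We abbreviate $s([x,y])$ to $s[x,y]$.

**Lemma 2.5.** *Let $M$ be stable, and let $z$ lie in an open segment $(x,y)$ with $x,y\in C$. If $s[x,z]\ne z$, then $s[x,y]=s[x,z]$. Consequently, $s[x,z]=z$ or $s[z,y]=z$.*

*Proof.* As $w$ moves from $z$ to $y$, the point $s[x,w]$ moves continuously. By Lemma 2.4 it stays in $\{s[x,z]\}\cup(z,y]$. The point $s[x,z]$ is isolated in this set, so $s[x,w]$ is constant. If the last assertion failed, $s[x,y]$ would lie in both $[x,z)$ and $(z,y]$. □

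## 3. Main Results

A pair $(X,X')$ of random vectors is *exchangeable* if it has the same law as $(X',X)$. For bounded $C$ define

$$\psi(\delta)=\sup\Big\{\mathbb E|X-X'|:\ \mathbb E\big|\mathbb E[X'\mid X]-X\big|\le\delta\Big\}, \tag{3.1}$$

where the supremum is over exchangeable pairs taking finitely many values in $C$. Interchanging two points shows that $\psi(\delta)\ge\delta$ up to the diameter of $C$.

**Theorem 3.1.** *Let $C$ be bounded, with diameter $D$ in the norm $|\cdot|$, and let $0<\delta\le D$.*

(a) *Every stable method $M$ satisfies $\omega_M(\delta)\ge\frac18\psi\big(\delta^2/(16D)\big)$.*

(b) *There is a contraction $f$, depending on $\delta$, with $\omega_f(\delta)\le9\psi(\delta)$.*

*In particular, there is a contraction $f$ such that*

$$\omega_f\Big(\frac{\delta^2}{16D}\Big)\le72\,\omega_M(\delta)\quad\text{for every stable method }M. \tag{3.2}$$

*Proof.* Steps 1 and 2 prove (a), and Steps 3 to 5 prove (b). For (a), put $\ell=2(\omega_M(\delta)+\delta)$.

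*Step 1.* Let $\Lambda\subset C$ be finite and let $E=\operatorname{span}(\Lambda-\Lambda)$. We claim that there are linear functionals $n_x$ on $(E,|\cdot|)$, of norm at most one, such that

$$\max\{n_x(x-y),\,n_y(y-x)\}\ge\frac\delta\ell\big(|x-y|-\ell\big),\qquad x,y\in\Lambda. \tag{3.3}$$

Fix $x\in\Lambda$. For $\varphi$ in the dual unit ball of $E$ put

$$K(\varphi)=\{z\in\operatorname{conv}\Lambda:\ \varphi(x-z)\le\delta\}.$$

If $\varphi-\varphi'$ has norm at most $\tau$, the homothety with center $x$ and ratio $\delta/(\delta+\tau D)$ maps $K(\varphi)$ into $K(\varphi')$. Hence $K(\varphi)$ depends continuously on $\varphi$, and so does $s(K(\varphi))$.

By Brouwer's theorem, a continuous variational inequality on a finite-dimensional compact convex set has a solution. Thus some $\varphi$ satisfies $(\varphi-\varphi')(x-s(K(\varphi)))\ge0$ for all $\varphi'$ in the dual ball. Put $n_x=\varphi$, $K_x=K(\varphi)$ and $\hat x=s(K_x)$. Then

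$$|x-\hat x|=n_x(x-\hat x)\le\delta. \tag{3.4}$$

Suppose that $n_x(x-y)$ and $n_y(y-x)$ are both negative. By (3.4), $\hat y\in K_x$ and $\hat x\in K_y$. Lemma 2.4 gives $\hat x=s[\hat x,\hat y]=\hat y$. Therefore

$$n_x(x-y)\ge|x-\hat x|-|y-\hat y|,\qquad n_y(y-x)\ge|y-\hat y|-|x-\hat x|,$$

and adding these inequalities gives a contradiction. This proves (3.3) for $|x-y|\le\ell$.

Now let $|x-y|>\ell$, and suppose that $n_x(x-y)\le\delta|x-y|/\ell$. The point $z\in(x,y)$ with $|z-x|=\ell$ belongs to $K_x$, so $s[\hat x,z]=\hat x$. Since $d([\hat x,z],[x,z])\le\delta$, we obtain

$$|s[x,z]-x|\le\omega_M(\delta)+\delta=\ell/2.$$

Thus $s[x,z]\ne z$, and Lemma 2.5 gives $|s[x,y]-x|\le\ell/2$. This cannot also hold with $x$ and $y$ interchanged. So the maximum in (3.3) exceeds $\delta|x-y|/\ell$, and the claim follows.

*Step 2.* We prove (a). Let $(X,X')$ be admissible for $\psi(\eta)$, where $\eta=\delta^2/(16D)$. Let $\pi$ be the law of $X$ and let $\Lambda$ be its support. Put

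$$p_{xy}=\mathbb P(X'=y\mid X=x),\qquad b_x=\sum_yp_{xy}(y-x),\qquad e_x=\sum_yp_{xy}|y-x|.$$

Then $\pi_xp_{xy}$ is symmetric and $\sum_x\pi_x|b_x|\le\eta$. States with $p_{xx}=1$ have $e_x=0$ and communicate with no other state. We omit them from the sums below.

Define a chain $(Z_j)$ as follows. From a live state $x$, with probability $k_x=|b_x|/(D+|b_x|)$, it moves to $x-Db_x/|b_x|$, is declared dead and stays there. Otherwise it moves according to $p$. The mean increment is zero, so $(Z_j)$ is a bounded martingale.

The chain dies almost surely. Indeed, a state $x$ of largest Hilbert norm in its communicating class has $\langle b_x,x\rangle<0$, and hence $k_x>0$.

With $n_x$ from Step 1, consider the convex function

$$u_x(z)=\frac\delta\ell\big(|z-x|-\ell\big)-n_x(x-z).$$

It is at most $4D$ at every possible position of the chain. Start the chain at $x$, and let $\rho_x$ be the probability that $u_x(Z_j)>0$ at all live times $j\ge1$. Stop the submartingale $u_x(Z_j)$ at the first time $j\ge1$ at which the chain is dead or $u_x(Z_j)\le0$. Optional stopping gives

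$$4D\rho_x\ge\mathbb E\,u_x(Z_1)=\frac\delta\ell\big((1-k_x)e_x+k_xD-\ell\big)\ge\frac\delta\ell(e_x-\ell). \tag{3.5}$$

We bound the numbers $\rho_x$ by reversing time. Put $Q_{xy}=(1-k_x)p_{xy}$ and $\tilde\pi_x=\pi_x/(1-k_x)$, so that $\tilde\pi_xQ_{xy}$ is symmetric. Give each finite path $(x_0,\dots,x_m)$ in $\Lambda$, $m\ge0$, the weight

$$k_{x_0}\tilde\pi_{x_0}Q_{x_0x_1}\cdots Q_{x_{m-1}x_m}k_{x_m}.$$

The total weight is $\sum_x\tilde\pi_xk_x\le\eta/D$.

Call an index $i$ a *record* if $u_{x_i}(x_j)>0$ for all $j\ne i$. By (3.3), $u_x(y)$ and $u_y(x)$ are never both positive. So a path has at most one record. For each $i$, the weight of the path can be rewritten as

$$\tilde\pi_{x_i}\big(Q_{x_ix_{i-1}}\cdots Q_{x_1x_0}k_{x_0}\big)\big(Q_{x_ix_{i+1}}\cdots Q_{x_{m-1}x_m}k_{x_m}\big).$$

Summing over the two halves separately, we see that the paths with a record have total weight $\sum_x\tilde\pi_x\rho_x^2$. Hence $\sum_x\pi_x\rho_x^2\le\eta/D$. By (3.5) and the Cauchy–Schwarz inequality,

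$$\frac\delta\ell\big(\mathbb E|X-X'|-\ell\big)\le4\sqrt{D\eta}=\delta.$$

Thus $\psi(\eta)\le2\ell\le8\omega_M(\delta)$, which is (a).

*Step 3.* Put $\varepsilon=8\psi(\delta)$. Let $\Lambda\subset C$ be finite, and let $c_{xy}=c_{yx}\ge0$ for distinct $x,y\in\Lambda$. Set

$$r_x=\sum_yc_{xy}(y-x),\qquad m_x=\sum_{y:\,|x-y|\ge\varepsilon}c_{xy}.$$

We claim that

$$\sum_x|r_x|\ge\delta\sum_xm_x. \tag{3.6}$$

Treating connected components separately and rescaling, we may assume that the weighted graph is connected and that $\sum_xm_x=1$.

Let $(Z_t)$ be the continuous-time chain with jump rates $c_{xy}$ and initial law $m$. Let $\tau$ be the first ring of a clock whose rate at $x$ is $m_x$. If $L$ is the graph Laplacian, the Green matrix up to time $\tau$ is $\Gamma=(L+\operatorname{diag}m)^{-1}$. It is symmetric, and $\Gamma m=\mathbf 1$. The pair $(Z_0,Z_\tau)$ has the law $m_x\Gamma_{xy}m_y$, so it is exchangeable. Moreover,

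$$a:=\mathbb E\int_0^\tau|r_{Z_t}|\,dt=\sum_{x,y}m_x\Gamma_{xy}|r_y|=\sum_y|r_y|.$$

Since $Z_t-\int_0^tr_{Z_u}\,du$ is a martingale, $\mathbb E|\mathbb E[Z_\tau\mid Z_0]-Z_0|\le a$.

At every state, jumps of length at least $\varepsilon$ have the same rate as the clock. Such a jump therefore precedes $\tau$ with probability $1/2$. One of its endpoints is at distance at least $\varepsilon/2$ from $Z_0$. Let $\sigma$ be the minimum of $\tau$ and the first time at which $|Z_t-Z_0|\ge\varepsilon/2$. Optional stopping between $\sigma$ and $\tau$ yields

$$2\psi(\delta)=\frac\varepsilon4\le\mathbb E|Z_\sigma-Z_0|\le\mathbb E|Z_\tau-Z_0|+a.$$

If $a<\delta$, the right side is less than $\psi(\delta)+\delta\le2\psi(\delta)$. This contradiction proves (3.6).

*Step 4.* We claim that there is a Lipschitzian monotone mapping $F:H\to U$ such that

$$\langle Fx-Fy,x-y\rangle\ge\tfrac{17}8\delta\qquad\text{if }x,y\in C,\ |x-y|\ge9\psi(\delta). \tag{3.7}$$

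We use a discrete form of the duality between monotone mappings and stress fields; compare [19]. Let $\chi(x,y)$ equal one if $|x-y|\ge\varepsilon$ and zero otherwise. For finite $\Lambda$ and symmetric weights $c_{xy}\ge0$, inequality (3.6) says that

$$\max_{v\in U^\Lambda}\sum_{x\ne y}c_{xy}\big(\langle v_x-v_y,x-y\rangle-2\delta\chi(x,y)\big)=2\sum_x|r_x|-2\delta\sum_xm_x\ge0.$$

Normalize the weights to have sum one. By the minimax theorem, a single $v\in U^\Lambda$ makes all the parentheses nonnegative. These conditions are weakly closed, and $U^C$ is compact in the product of the weak topologies. Hence there is $F_0:C\to U$ with

$$\langle F_0x-F_0y,x-y\rangle\ge2\delta\chi(x,y),\qquad x,y\in C.$$

Apply Lemma 2.2 to $F_0$ to obtain $F$. For $x,y$ as in (3.7), put $x_1=x+(y-x)/18$ and $y_1=y+(x-y)/18$. Then $x_1-y_1=\frac89(x-y)$, so $\chi(x_1,y_1)=1$. Monotonicity of the extension gives $\langle Fx-F_0x_1,x-\lambda Fx-x_1\rangle\ge0$, whence

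$$\langle Fx-F_0x_1,x-y\rangle\ge-36\lambda c^2.$$

Adding the corresponding inequality at $y$, we get

$$\langle Fx-Fy,x-y\rangle\ge\tfrac98\cdot2\delta-72\lambda c^2.$$

For small $\lambda$ this gives (3.7).

*Step 5.* We prove (b). For $\theta>0$, the mapping $G=F+\theta I$ is Lipschitzian and strongly monotone. So $f=I-\mu G$ is a contraction for small $\mu>0$, and the limit of (2.2) solves (1.5).

Let $\|z\|\le R$ on $C$, and let $q,q'$ be the limits for solution sets with $d(\Omega,\Omega')\le\delta$. Then $\langle Fq,z-q\rangle\ge-2\theta R^2$ on $\Omega$, and similarly for $q'$. Two applications of Lemma 2.3 give

$$\langle Fq-Fq',q-q'\rangle\le2\delta+4\theta R^2.$$

If $4\theta R^2<\delta/8$, then (3.7) forces $|q-q'|<9\psi(\delta)$. This proves (b). Applying (b) at the scale $\delta^2/(16D)$ and then (a) gives (3.2). □

In finite dimension one contraction serves all scales, with constants that do not depend on the dimension.

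**Corollary 3.2.** *Let $\dim H<\infty$ and $D=1$. Suppose that some convergent method satisfies $\omega_M(\delta)\le A\delta^\alpha$ for $0<\delta\le1$, where $0<\alpha\le1$. For every $0<\beta<\alpha/2$ there is a contraction $f$ with $\omega_f(\delta)\le A'\delta^\beta$ for $0<\delta\le1$, where $A'$ depends only on $A$, $\alpha$ and $\beta$.*

*Proof.* By Theorem 3.1(a), $\psi(2^{-k})\le8A\,2^{(4-k)\alpha/2}$ for $k\ge4$. Let $F_k$ be the mapping of Step 4 for the scale $2^{-k}$. Choose $\theta>0$ with $|\theta x|_*\le1/2$ on $C$, and take the contraction associated with

$$G=\theta I+\sum_{k=4}^{k_0}k^{-2}F_k.$$

Then $|G|_*\le1$ on $C$, so Lemma 2.3 gives $\langle Gq-Gq',q-q'\rangle\le2\delta$.

By (3.7), $\omega_f(\delta)\le9\psi(2^{-k})$ whenever $4\le k\le k_0$ and $\delta\le k^{-2}2^{-k}$. Together with $\omega_f\le1$, this gives the asserted bound for $\delta\ge k_0^{-2}2^{-k_0}$, with $A'\ge1$ independent of $k_0$. Strong monotonicity also gives $\omega_f(\delta)\le c\sqrt{2\delta/\theta}$. Since $\beta<1/2$, this covers all smaller $\delta$ once $k_0$ is large. □

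The operator constructed above need not be a gradient. We next show that this freedom is necessary.

A function $J:C\to\mathbb R$ is *strictly quasiconvex* if $J(z)<\max\{J(x),J(y)\}$ whenever $x\ne y$ and $z\in(x,y)$. If $J$ is also lower semicontinuous and $C$ is compact, then $J$ has a unique minimizer $s_J(K)$ on each nonempty closed convex $K\subset C$. Put

$$\omega_J(\delta)=\sup\{|s_J(K)-s_J(K')|:d(K,K')\le\delta\}.$$

Strict quasiconvexity is no real restriction: the proof of Lemma 2.5 shows that it holds for every function whose minimizers on segments are unique and depend continuously on the segment.

**Theorem 3.3.** *Let $n\ge5$, $N=2^n-1$, $H=\mathbb R^N$ and $|x|=\max_i|x_i|$, and let*

$$C=\{x:\ 0\le x_1\le\dots\le x_N\le1\}.$$

(a) *There is a contraction $f$ with $\omega_f(\delta)\le(4\delta)^{1/3}$ for all $\delta>0$.*

(b) *Every lower semicontinuous strictly quasiconvex $J:C\to\mathbb R$ satisfies $\omega_J(5/n)\ge1/12$.*

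*Proof. Step 1.* We prove (a). With $x_0=0$ and $x_{N+1}=1$, define

$$(Fx)_i=(x_{i+1}-x_{i-1})\Big(\frac{x_{i-1}+x_i+x_{i+1}}3-\frac12\Big). \tag{3.8}$$

Up to a shift and a factor, this is the discretization of the Burgers term $uu_x$ used in [20]. The computation below is the usual energy identity for that term.

Identify $x\in C$ with its piecewise linear interpolant on $[0,N+1]$, and let $\phi_i$ be the hat function at $i$. Direct integration gives $(Fx)_i=\int\phi_i\,d(x^2-x)$. Since $x$ is nondecreasing,

$$|Fx|_*=\sum_i|(Fx)_i|\le\int_0^1|2u-1|\,du=\tfrac12.$$

For $x,y\in C$ put $h=x-y$ and $g=x+y-1$. Then $h$ vanishes at both ends and $dg\ge|dh|$. Integration by parts yields

$$\langle Fx-Fy,x-y\rangle=\int h\,d(hg)=\frac12\int h^2\,dg\ge\frac12\int h^2|dh|\ge\frac13|x-y|^3. \tag{3.9}$$

The mapping $G=F+I/(6N)$ is Lipschitzian and strongly monotone on $C$, and $|G|_*\le2/3$ there. For small $\mu>0$, the mapping $f=(I-\mu G)P_C$ is a contraction, and its limits solve (1.5). Lemma 2.3 and (3.9) give $\frac13|q-q'|^3\le\frac43\delta$, which is (a).

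*Step 2.* Put $t=1-2^{-1/n}$, so that $7t<5/n\le1$. We claim that there are $y,z,w\in C$ with $|y-z|\ge1/4$ such that

$$p=(1-t)\frac{y+z}2+tw\quad\text{satisfies}\quad J(p)\ge\max\{J(y),J(z)\}. \tag{3.10}$$

We use the dyadic tree generated by the summing basis; compare [21]. For $0\le j\le N$, let $v_j\in C$ have $i$th coordinate one for $i>j$ and zero otherwise. For a dyadic block $Q\subset\{0,\dots,N\}$, let $v_Q$ be the mean of the $v_j$ with $j\in Q$. If $Q'$ and $Q''$ are the halves of $Q$, then

$$v_Q=\tfrac12(v_{Q'}+v_{Q''}),\qquad|v_{Q'}-v_{Q''}|=1.$$

Let $\bar v$ be the mean of all the $v_j$. For $0\le k\le n$ put $a_k=(1-t)^k\ge1/2$ and

$$E_k=\Big\{a_k\frac{v_Q+\bar v}2+(1-a_k)w:\ \#Q=2^k,\ w\in C\Big\}.$$

The set $E_0$ is finite. Let $J_0$ be the maximum of $J$ on it.

Every $p\in E_{k+1}$ has the form in (3.10), with $y,z\in E_k$ and $|y-z|=a_k/2\ge1/4$: use the two halves of $Q$ and the same $w$. If the claim were false, induction would give $J<J_0$ on $E_k$ for every $k\ge1$. But $E_n=\frac12(\bar v+C)$ contains $E_0$, a contradiction.

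*Step 3.* We prove (b). Take $y,z,w,p$ from Step 2. Put $h=7t$, $\hat y=(1-h)y+hw$ and $\hat z=(1-h)z+hw$. Then $d([\hat y,z],[y,\hat z])\le h$.

Consider $x=\tau\hat y+(1-\tau)z$ with $1/4\le\tau\le1$, and put $\lambda=1/(7\tau)<1$. In $p-\lambda x$ the coefficient of $w$ vanishes. The coefficients of $y$ and $z$ are positive, since both are at least $(1-t)/2-3/7$. Thus $p=\lambda x+(1-\lambda)x'$ for some $x'\in(y,z)$.

By (3.10), $J(x')<J(p)$. Strict quasiconvexity then forces $J(x)>J(p)\ge J(z)$. Hence $s_J[\hat y,z]=\tau\hat y+(1-\tau)z$ with $\tau<1/4$. In the same way, $s_J[y,\hat z]=\tau'\hat z+(1-\tau')y$ with $\tau'<1/4$. Therefore

$$\omega_J(h)\ge(1-\tau-\tau')|y-z|-(\tau+\tau')h\ge\tfrac18-\tfrac h2.$$

Singletons give $\omega_J(h)\ge h$. The larger of these two bounds is at least $1/12$, and $h<5/n$. □

In the Hilbert norm the optimum can be found exactly.

**Theorem 3.4.** *Let $C=H$, $|\cdot|=\|\cdot\|$ and $0<\delta<2R$. Halpern's method, that is, (2.2) with $f=0$, satisfies $\omega_f(\delta,R)\le\sqrt{2R\delta}$. Conversely,*

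$$\omega_M(\delta,R)\ge\sqrt{2R\delta} \tag{3.11}$$

*holds in each of the following cases:*

(i) *$\dim H\ge3$ and $M$ is stable;*

(ii) *$\dim H=\infty$ and $M$ is any convergent method.*

*Proof.* For $f=0$ we have $G=I$, and Lemma 2.3 gives $\|q-q'\|^2\le\delta(\|q\|+\|q'\|)\le2R\delta$. The constructions for (3.11) scale with $R$, so we take $R=1$.

*Step 1.* Assume (i). In a three-dimensional subspace consider

$$V=\{(x,y):\ \|x\|=\|y\|=1,\ \langle x,y\rangle=1-\delta\}.$$

The group $SO(3)$ acts transitively on $V$. So $V$ is connected and has a unique invariant probability measure, which has full support. For $(x,y)\in V$, the point $y+\delta x$ differs from $x$ and lies in the tangent plane to the sphere at $x$. By stability, the set

$$V_1=\{(x,y)\in V:\ s[x,y+\delta x]=x\}$$

is closed.

Let $\tilde y$ be the image of $y$ under the half-turn about the axis $\mathbb Rx$. Then $x$ is the midpoint of $y+\delta x$ and $\tilde y+\delta x$. By Lemma 2.5, $V_1$ contains $(x,y)$ or $(x,\tilde y)$.

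The involutions $(x,y)\mapsto(x,\tilde y)$ and $(x,y)\mapsto(y,x)$ commute with rotations, so they preserve the measure. Thus $V_1$ and $V_2=\{(y,x):(x,y)\in V_1\}$ each have measure at least $1/2$. If they were disjoint, the complement of their union would be open and null, hence empty. This would contradict connectedness.

Take $(x,y)\in V_1\cap V_2$. The segments $[x,y+\delta x]$ and $[x+\delta y,y]$ meet the unit ball and are at Hausdorff distance at most $\delta$. The limits on them are $x$ and $y$, and $\|x-y\|=\sqrt{2\delta}$.

*Step 2.* Assume (ii). Fix $0<\eta<\delta$ and $L>0$ with $\eta+1/(2L)<\delta$. For a unit vector $x$ put

$$K_x=\{z:\ \langle z,x\rangle=1,\ \|z-x\|\le L\},\qquad q_x=s(K_x).$$

Then $\|q_x\|^2\le1+L^2$. Splitting $z$ into its components along $x$ and orthogonal to $x$ shows that

$$\|z-P_{K_x}z\|\le|1-\langle z,x\rangle|+\frac1{2L}\qquad\text{if }\|z\|^2\le1+L^2. \tag{3.12}$$

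In an $N$-dimensional subspace, choose $x$ uniformly from $\{\pm N^{-1/2}\}^N$. Obtain $y$ by changing each sign independently with probability $\eta/2$. The pair $(x,y)$ is exchangeable. Given $x$, both $\langle q_x,y\rangle$ and $\langle x,y\rangle$ have mean $1-\eta$ and variance at most $(1+L^2)/N$. As $N\to\infty$, Chebyshev's inequality therefore provides pairs for which

$$\langle x,y\rangle,\quad\langle q_x,y\rangle,\quad\langle q_y,x\rangle\ \longrightarrow\ 1-\eta.$$

For these pairs,

$$\|q_x-q_y\|\ge\frac{\langle q_x-q_y,x-y\rangle}{\|x-y\|}\longrightarrow\sqrt{2\eta}.$$

Consider the sets

$$\operatorname{conv}\{x,q_x,P_{K_x}y,P_{K_x}q_y\}\subset K_x,\qquad\operatorname{conv}\{P_{K_y}x,P_{K_y}q_x,y,q_y\}\subset K_y.$$

Both meet the unit ball. By (3.12), their Hausdorff distance is at most $\delta$ for large $N$. By Lemma 2.4, they are the solution sets of problems with limits $q_x$ and $q_y$. Hence $\omega_M(\delta,1)\ge\sqrt{2\eta}$. Let $\eta\uparrow\delta$. □

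*Remark 3.5.* Inequality (3.11) fails in the plane, where $V$ is disconnected. Let $x^\perp$ be the rotation of $x$ through a right angle, and put

$$Gx=x+gx^\perp,\qquad g=\max\{6/5-r,0\},\qquad r=\|x\|.$$

This mapping is Lipschitzian. It is strongly monotone, because $\langle G'(x)w,w\rangle\ge\frac25\|w\|^2$ almost everywhere. If $\Omega$ meets the unit disc, (1.5) gives $r^2\le r\sqrt{1+g^2}$ at $q$, which means $g\ge11/60$.

Take pairs of limits with $\delta\to0$ and $\|q-q'\|^2\ge\delta$. Lemma 2.3 gives $\|q-q'\|^2\le\frac52\delta(\|Gq\|+\|Gq'\|)$. Along a subsequence, therefore, $q,q'\to x\ne0$ and $(q-q')/\|q-q'\|\to w$. The two inequalities from Lemma 2.3 imply $w\perp Gx$, and their sum yields

$$\limsup\frac{\|q-q'\|^2}\delta\le\frac{2\|Gx\|}{\langle G'(x)w,w\rangle}=\frac{2(6/5-g)(1+g^2)^{3/2}}{1+6g/5}.$$

The right side decreases in $g$ and is less than $1.76$ at $g=11/60$. For small $\delta$, this rotating viscosity term is thus strictly more stable than Halpern's anchor.

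*Remark 3.6.* We do not know whether the square in (3.2) can be removed, or whether the exponent $1/3$ in Theorem 3.3(a) is optimal. The contraction in Theorem 3.1(b) is obtained by an existence argument. All the results concern the dependence of the limit on the solution set, and none asserts a rate of convergence.
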